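# Rounding without Trees: An $O(\sqrt{\log n}\,\log^2 k)$ Integrality Gap for Group Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to round the linear programming relaxation of the group Steiner tree problem is to move the fractional solution to a tree and round it there. On an undirected graph with edge costs, $n$ vertices and $k$ groups, the move costs a factor of $O(\log n)$, and the resulting bound on the integrality gap is $O(\log n\cdot\log\min\{n,k\}\cdot\log k)$.

We show that the factor $\log n$ can be replaced by $\sqrt{\log n}$. We give a randomized polynomial time rounding procedure that loses a factor of $O(\sqrt{\log n}\cdot\log\min\{n,k\}\cdot\log k)$ in expectation. For polynomially many groups, this lowers the bound on the gap from $O(\log^3 n)$ to $O(\log^{5/2}n)$. We also show that the exponent $1/2$ of $\log n$ cannot be reduced, whatever fixed power of $\log k$ is allowed.

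The procedure uses no tree embedding and no partition of the graph. It samples a walk that is short but hard to predict, by repeatedly conditioning a family of flows and cancelling opposite flow. Both properties of the walk follow from entropy inequalities.

## 1 Introduction

Tree embeddings [1, 9] give a general way to round linear programs for network design. Charikar, Chekuri, Goel and Guha [5] formulated the method as follows: solve the relaxation on the graph, find a tree that can carry the fractional solution cheaply, and round on that tree. The second step loses a factor of $\Theta(\log n)$ in the worst case. We ask how much of this loss belongs to the relaxation and how much to the method.

We study this question for the group Steiner tree problem, a main application in [5]. The input is a simple undirected graph $G=(V,E)$ on $n$ vertices, costs $c(e)\ge0$, a root $r$, and groups $g_1,\dots,g_k\subseteq V$. The goal is a cheapest tree that contains $r$ and meets every group.

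Given capacities $x(e)\ge 0$, call a set $g\subseteq V$ *$x$-connected* if
$$x(\delta(S))\ge 1\qquad\text{for all } S \text{ with } g\subseteq S\subseteq V\setminus\{r\}.$$
Equivalently, $x$ supports a unit flow from $r$ to $g$. The standard relaxation, which we call *the LP*, minimizes $c\cdot x$ subject to every group being $x$-connected. Logarithms in asymptotic bounds are taken to be at least 1, and inputs to algorithms are rational.

Garg, Konjevod and Ravi [10] showed that the integrality gap of the LP on trees is $O(\log g_{\max}\log k)$, where $g_{\max}\le n$ is the largest group size. On hierarchically well-separated trees the gap is $\Theta(\log^2k)$ [14]. Together with the embedding of [9], these results bound the gap on general graphs by $O(\log^2n\log k)$ and by $O(\log n\log^2k)$. To our knowledge these are the best previous bounds in terms of $n$ and $k$. We improve both by a factor of $\sqrt{\log n}$.

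**Theorem 1.1** *There is a randomized polynomial time algorithm that, given an undirected group Steiner tree instance with edge costs and a feasible solution $x$ of the LP, returns a feasible tree of expected cost*
$$O\big(\sqrt{\log n}\cdot\log\min\{n,k\}\cdot\log k\big)\; c\cdot x .$$

The next theorem shows that the gap has no bound of the form $(\log n)^{1/2-\epsilon}(\log k)^{O(1)}$.

**Theorem 1.2** *There are arbitrarily large instances with $k=O(\log^2 n)$ groups on which the integrality gap of the LP is $\Omega(k^{1/4})=\Omega\big(\sqrt{\log n/\log\log n}\big)$.*

Chekuri, Even and Kortsarz [6] asked whether the reduction to trees can be avoided. For approximation against the *integral* optimum this was recently answered. Chen and Zhu [7] removed almost the whole embedding loss, Hajiaghayi and Yun [13] obtained the ratio $O(\log n\log k)$, and Belgi and Nutov [2] obtained $O(\log\min\{n,k\}\log k)$. Theorem 1.1 does not improve these ratios. Their analyses start from a tour of an optimal tree and do not bound the gap of the LP, as [13] points out for its own algorithm. By Theorem 1.2, the ratio of [2] cannot hold against the LP at all.

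### The General Method

We round $x$ to a random sequence of vertices $X_1,\dots,X_T$, with $T=3\min\{n,k\}$, and join consecutive vertices by shortest paths. Each group receives a weighted number of visits whose mean is 1. A group is then visited with good probability unless its visits come in large bunches. So the walk must be unlikely to return soon to a group it has just seen.

Simple random walk can return too often, and independent samples lie too far apart. We proceed as follows.

1. For every future step $t$, place a large flow in both directions on each edge. These flows plan a chain in which step $t$ is a diffusion of duration about $t$.
2. Sample the next vertex, and condition all the remaining flows on the outcome.
3. Cancel a small amount of opposite flow in each remaining step, and return to 2.

Cancelling does not change the current forecast of any future position, so the forecasts stay spread out. By the time a step is taken, however, almost all of its flow has been cancelled, so the step is short.

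The squared length of the steps is paid for by the information revealed about future positions. This is at most $O(\log n)$ per position, which gives the factor $\sqrt{\log n}$.

Several ingredients have precedents. Unpredictable paths, used with the second moment method, are due to Benjamini, Pemantle and Peres [3]; see also Häggström and Mossel [12]. That diffusion can be shortcut at a cost of $\sqrt{\log n}$ goes back to Varopoulos [17] and Carne [4]. The view of diffusion as transport driven by entropy is that of Jordan, Kinderlehrer and Otto [15], and we use the logarithmic mean as Maas [16] does.

### Applications

Theorem 1.1 follows by repetition from a sampling theorem. In its basic form the sampler does not need to know the groups.

**Theorem 1.3** *Given an undirected graph $G$, costs $c\ge 0$, a root $r$ and capacities $x\ge0$, one can sample in polynomial time a tree containing $r$ that has expected cost $O(\sqrt{\log n})\,c\cdot x$ and meets each $x$-connected set with probability $\Omega(1/\log n)$. If $k\le n$ such sets are given in advance, one can instead meet each of these with probability $\Omega(1/\log k)$, with the same cost bound.*

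Duality gives two statements without costs. The second is an approximate min-max theorem for packing group Steiner trees.

**Corollary 1** **(a)** *For every $x\ge0$ there is a distribution on subtrees of $G$ containing $r$ that uses each edge $e$ with probability $O(\sqrt{\log n})\,x(e)$ and meets each $x$-connected set with probability $\Omega(1/\log n)$.*

**(b)** *If each of $k$ groups is joined to $r$ by $\lambda$ edge-disjoint paths, then $G$ with unit capacities has a fractional packing of group Steiner trees of value $\Omega\big(\lambda/(\sqrt{\log n}\,\log\min\{n,k\}\log k)\big)$.*

Section 2 constructs the walk. Section 3 applies it to prove Theorems 1.1 and 1.3 and the corollary. Section 4 proves Theorem 1.2.

## 2 Construction of unpredictable walks

In this section $H=(U,A)$ is a connected simple graph with $N\ge2$ vertices. Each edge has a length $\ell(e)>0$ and a conductance $w(e)>0$, and $d$ is the shortest path metric of $\ell$. We are also given a positive probability distribution $\pi$ on $U$ and an integer $T\ge2$.

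For a positive function $\varphi$ on $U$ and a random variable $W\ge0$, define
$$I(\varphi)=\sum_{uv\in A}w(uv)\,(\varphi(u)-\varphi(v))\ln\frac{\varphi(u)}{\varphi(v)},\qquad \operatorname{Ent}(W)=\mathbf E[W\ln W]-\mathbf E W\,\ln \mathbf E W,$$
where $0\ln0=0$.

**Theorem 2.1** *Suppose that*
$$\sum_{e\in A}w(e)\ell(e)^2\le1\qquad\text{and}\qquad \max_e\ell(e)\le \frac{1}{T^2\sqrt{\ln N}}. \tag{1}$$
*Then the procedure* WALK *below produces random vertices $X_1,\dots,X_T$ with the following properties.*

**(a)** *Each $X_t$ has distribution $\pi$.*

**(b)** $\displaystyle \mathbf E\sum_{t=2}^Td(X_{t-1},X_t)\le T\sqrt{6\ln N}$.

**(c)** *Let $1\le s<T$, let $W\ge0$ be any function of $X_1,\dots,X_s$ with $\mathbf EW>0$, and put $\varphi_t(v)=\mathbf E[W\mid X_t=v]$. Then*
$$\sum_{t=s+1}^T(t-s)\,I(\varphi_t)\le 2\operatorname{Ent}(W).$$

Part (c) is the sense in which the walk is unpredictable. However we bias the first $s$ steps, the biased law of $X_t$ becomes smooth as $t-s$ grows.

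### 2.1 The procedure

**Definition 1** *A* flow *is a nonnegative function $F$ on the ordered pairs $(u,v)$ with $uv\in A$. It* carries *$p$ to $p'$ if*
$$p(v)+\sum_uF(u,v)=p'(v)+\sum_uF(v,u)\qquad\text{for all }v\in U.$$

Equivalently, for every function $\psi$ on $U$,
$$\sum_v(p(v)-p'(v))\psi(v)=\sum_{(u,v)}F(u,v)(\psi(u)-\psi(v)). \tag{2}$$
Subtracting the same amount from $F(u,v)$ and $F(v,u)$ preserves this identity. Sums over $(u,v)$ include both directions of each edge, and sums over $uv$ include each edge once.

After round $s$, WALK holds three objects for each $t>s$: a *forecast* $p^s_t$ of $X_t$, a flow $F^s_t$, and an *installment* $m^s_t(e)$ on each edge. The installment governs how much flow is cancelled in a round. Initially
$$p^0_t=\pi\quad(0\le t\le T),\qquad F^0_t(u,v)=t\,w(uv),\qquad m^0_t=w.$$
Round $s=1,\dots,T$ has three steps.

**Step 1–SAMPLE:** Draw $X_s$ from $p^{s-1}_s$. Put $h^s_s(v)=\mathbf 1[v=X_s]/p^{s-1}_s(v)$.

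**Step 2–CONDITION:** For $t=s+1,\dots,T$ in turn, let $h^s_t$ be the solution $h$ of the linear system
$$\Big(p^{s-1}_{t-1}(v)+\sum_uF^{s-1}_t(u,v)\Big)h(v)=p^{s-1}_{t-1}(v)\,h^s_{t-1}(v)+\sum_uF^{s-1}_t(u,v)\,h(u),\qquad v\in U. \tag{3}$$
Put $p^s_t=h^s_t\,p^{s-1}_t$ for $t\ge s$, and $\tilde F^s_t(u,v)=F^{s-1}_t(u,v)\,h^s_t(u)$ for $t>s$.

**Step 3–CANCEL:** For $t>s$ put
$$m^s_t(uv)=m^{s-1}_t(uv)\min\{h^s_t(u),h^s_t(v)\},\qquad F^s_t(u,v)=\tilde F^s_t(u,v)-m^s_t(uv).$$

We write $\mathbf E_s$ for expectation conditioned on $X_1,\dots,X_s$. The objects with superscript $s$ are determined by $X_1,\dots,X_s$.

**Lemma 2.1** *The procedure is well defined, and the following hold.*

1. *For $0\le s<t$, the forecast $p^s_t$ is a positive probability distribution, $F^s_t$ carries $p^s_{t-1}$ to $p^s_t$, and $F^s_t(u,v)\ge(t-s)\,m^s_t(uv)>0$.*
2. *For $1\le s<t$, the flow $\tilde F^s_t$ also carries $p^s_{t-1}$ to $p^s_t$, and $\tilde F^s_t(u,v)\ge(t-s+1)\,m^s_t(uv)$.*
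3. *For $1\le s\le t$ and all $v$, we have $\mathbf E_{s-1}h^s_t(v)=1$. For $t\ge1$ and $0\le s\le t$, the forecast $p^s_t$ is the law of $X_t$ given $X_1,\dots,X_s$.*

**Proof:** We use induction on $s$. Item 1 is clear for $s=0$.

Equation (3) makes $h(v)$ an average, with positive weights, of $h^s_{t-1}(v)$ and the values of $h$ at the neighbors of $v$. The system is strictly diagonally dominant, so it has a unique solution. Considering a vertex where $h$ is smallest shows that $h\ge0$. If $h$ vanished at one vertex, it would vanish everywhere by connectivity, and so would $h^s_{t-1}$. Hence $h^s_t>0$ for $t>s$.

By flow conservation, the coefficient on the left of (3) equals $p^{s-1}_t(v)+\sum_uF^{s-1}_t(v,u)$. So (3) says that $\tilde F^s_t$ carries $p^s_{t-1}$ to $p^s_t$. Since $p^s_s$ is the point mass at $X_s$, each $p^s_t$ has mass 1. Moreover,
$$\tilde F^s_t(u,v)\ge(t-s+1)\,m^{s-1}_t(uv)\,h^s_t(u)\ge(t-s+1)\,m^s_t(uv).$$
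This proves items 2 and 1.

Finally, $\mathbf E_{s-1}h^s_s\equiv1$. The map $h^s_{t-1}\mapsto h^s_t$ is linear, fixes constants, and is determined before round $s$. Hence $\mathbf E_{s-1}h^s_t\equiv1$ for all $t\ge s$. Thus $p^0_t,\dots,p^t_t$ is a martingale that ends in the point mass at $X_t$, which gives item 3. □

This proves Theorem 2.1(a). Both remaining parts use the next lemma. For $a\ge0$ and $b>0$ put $D(a,b)=a\ln(a/b)-a+b$. Then
$$D(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad\text{and for } a>0,\quad D(a,b)+D(b,a)=(a-b)\ln\frac ab. \tag{4}$$
The inequality follows from $\ln y\le y-1$ with $y=\sqrt{b/a}$.

**Lemma 2.2** *Let $p,p',\varphi\ge0$ and $\varphi'>0$ be functions on $U$. Suppose that $F$ carries $p$ to $p'$ and that $K$ carries $p\varphi$ to $p'\varphi'$. Then*
$$\sum_vp\varphi\ln\varphi-\sum_vp'\varphi'\ln\varphi'\ \ge\ \sum_{(u,v)}\Big[F(u,v)\,D(\varphi'(u),\varphi'(v))-\big(F(u,v)\varphi'(u)-K(u,v)\big)\ln\frac{\varphi'(u)}{\varphi'(v)}\Big].$$

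**Proof:** We have $\varphi\ln\varphi\ge\varphi\ln\varphi'+\varphi-\varphi'$ and $\sum p\varphi=\sum p'\varphi'$. So the left side is at least
$$\sum_v(p\varphi-p'\varphi')\ln\varphi'-\sum_v(p-p')\varphi'.$$
Apply (2) to $K$ with $\psi=\ln\varphi'$ and to $F$ with $\psi=\varphi'$, and rearrange. □

### 2.2 The length of the walk

For $1\le s<t$, we measure how unevenly round $s$ rescales the flow of step $t$ by
$$\Delta^s_t=\sum_{(u,v)}F^{s-1}_t(u,v)\Big(\sqrt{h^s_t(u)}-\sqrt{h^s_t(v)}\Big)^2 .$$

**Lemma 2.3** *We have $\mathbf E\Delta^s_t\le\ln N$ and $\sum_{1\le s<t\le T}(t-s)\,\mathbf E\Delta^s_t\le T\ln N$.*

**Proof:** For $s\le t$ let $\kappa^s_t=\sum_vp^{s-1}_th^s_t\ln h^s_t\ge0$. This is the relative entropy of $p^s_t$ with respect to $p^{s-1}_t$. Its mean is the drop in the conditional Shannon entropy of $X_t$ when $X_s$ is revealed. These drops telescope, so
$$\sum_{s=1}^t\mathbf E\kappa^s_t\le\ln N. \tag{5}$$

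Apply Lemma 2.2 with $F=F^{s-1}_t$, $K=\tilde F^s_t$, $\varphi=h^s_{t-1}$ and $\varphi'=h^s_t$. The second term in the bracket vanishes, and (4) gives $\Delta^s_t\le\kappa^s_{t-1}-\kappa^s_t$. With (5) this proves the first claim. Summation by parts gives
$$\sum_{t=s+1}^T(t-s)\Delta^s_t\le\sum_{t=s}^{T-1}\kappa^s_t.$$
Take expectations, sum over $s$, and use (5). □

For $0\le s<t$, define the *imbalance* and the *size* of $F^s_t$ by
$$Q^s_t=\sum_{uv}\Big(\sqrt{F^s_t(u,v)}-\sqrt{F^s_t(v,u)}\Big)^2,\qquad B^s_t=\sum_{(u,v)}\ell(uv)^2F^s_t(u,v).$$
We bound both just before step $t$ is taken.

**Lemma 2.4** $\sum_{t=2}^T\mathbf EQ^{t-1}_t\le T\ln N$.

**Proof:** Fix $1\le s<t$ and an edge $uv$. Write $a=F^{s-1}_t(u,v)$, $b=F^{s-1}_t(v,u)$ and $h=h^s_t$. Since $\mathbf E_{s-1}h\equiv1$,
$$\mathbf E_{s-1}\Big(\sqrt{a\,h(u)}-\sqrt{b\,h(v)}\Big)^2=(\sqrt a-\sqrt b)^2+\sqrt{ab}\;\mathbf E_{s-1}\Big(\sqrt{h(u)}-\sqrt{h(v)}\Big)^2 .$$
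As $\sqrt{ab}\le(a+b)/2$, the expected imbalance of $\tilde F^s_t$ is at most $\mathbf EQ^{s-1}_t+\frac12\mathbf E\Delta^s_t$.

CANCEL preserves the difference of the two flows on an edge. By Lemma 2.1, it keeps at least a fraction $(t-s)/(t-s+1)$ of each. Since $(\sqrt y-\sqrt z)^2=(y-z)^2/(\sqrt y+\sqrt z)^2$, it multiplies the imbalance by at most $(t-s+1)/(t-s)$. Using $(t-s+1)/2\le t-s$, we get
$$(t-s)\,\mathbf EQ^s_t\le(t-s+1)\,\mathbf EQ^{s-1}_t+(t-s)\,\mathbf E\Delta^s_t .$$
Since $Q^0_t=0$, it follows that $\mathbf EQ^{t-1}_t\le\sum_{s=1}^{t-1}(t-s)\mathbf E\Delta^s_t$. Now apply Lemma 2.3. □

**Lemma 2.5** $\mathbf EB^{t-1}_t\le3$ *for $2\le t\le T$.*

**Proof:** Fix $t$, and let $M^s=\sum_e\ell(e)^2m^s_t(e)$ and $\epsilon=\max_e\ell(e)$. By (1), $M^0\le1$. Writing $h=h^s_t$ and using $\min\{y,z\}=(y+z-|y-z|)/2$, we have
$$\mathbf EM^{s-1}-\mathbf EM^s=\tfrac12\,\mathbf E\sum_{uv}\ell(uv)^2\,m^{s-1}_t(uv)\,|h(u)-h(v)| .$$
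In particular $\mathbf EM^s\le1$ for all $s$.

Factor $|h(u)-h(v)|$ as $|\sqrt{h(u)}-\sqrt{h(v)}|\,(\sqrt{h(u)}+\sqrt{h(v)})$. We have $m^{s-1}_t(uv)\le F^{s-1}_t(u,v)$ and $\mathbf E_{s-1}(\sqrt{h(u)}+\sqrt{h(v)})^2\le4$. So Cauchy–Schwarz, Lemma 2.3 and (1) give
$$\mathbf EM^{s-1}-\mathbf EM^s\le\tfrac12\sqrt{\mathbf E\Delta^s_t}\,\sqrt{4\epsilon^2\,\mathbf EM^{s-1}}\le\epsilon\sqrt{\ln N}\le T^{-2}.$$
Now $B^0_t=2tM^0$ and $\mathbf EB^s_t=\mathbf EB^{s-1}_t-2\mathbf EM^s$. Hence
$$\mathbf EB^{t-1}_t=2M^0+2\sum_{s=1}^{t-1}(M^0-\mathbf EM^s)\le2+\frac{t(t-1)}{T^2}\le3. \qquad\square$$

**Proof of Theorem 2.1(b):** The flow $F=F^{t-1}_t$ carries the point mass at $X_{t-1}$ to the conditional law of $X_t$. By (2) with $\psi=d(X_{t-1},\cdot)$, and then Cauchy–Schwarz,
$$\mathbf E_{t-1}\,d(X_{t-1},X_t)\le\sum_{uv}\ell(uv)\,|F(u,v)-F(v,u)|\le\sqrt{2\,Q^{t-1}_tB^{t-1}_t}.$$
Lemma 2.5 gives $\mathbf E\,d(X_{t-1},X_t)\le(6\,\mathbf EQ^{t-1}_t)^{1/2}$. By Cauchy–Schwarz and Lemma 2.4, the sum over $t$ is at most $T\sqrt{6\ln N}$. □

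### 2.3 The unpredictability of the walk

Fix $s$ and $W$ as in Theorem 2.1(c). For $t>s$ the function $\varphi_t$ is positive, because $p^s_t$ is. By adding a constant to $W$ and letting it tend to zero, we may therefore assume $W>0$.

For $t\ge s$, define positive functions $\varphi^s_t,\varphi^{s-1}_t,\dots,\varphi^0_t$ on $U$ by
$$\varphi^s_t\equiv W,\qquad\varphi^{a-1}_t(v)=\mathbf E_{a-1}\big[h^a_t(v)\,\varphi^a_t(v)\big]. \tag{6}$$
By induction, $p^a_t\varphi^a_t=\mathbf E_a[Wp^s_t]$. Thus $\varphi^a_t(v)$ is the mean of $W$ given $X_1,\dots,X_a$ and $X_t=v$. In particular $\varphi^0_t=\varphi_t$. Put
$$S_a(t)=\mathbf E\sum_vp^a_t(v)\,\varphi^a_t(v)\ln\varphi^a_t(v).$$
The weights $h^a_t(v)$ in (6) have conditional mean 1, so Jensen's inequality gives
$$\mathbf EW\,\ln\mathbf EW\le S_0(t)\le S_1(t)\le\dots\le S_s(t)=\mathbf E[W\ln W]. \tag{7}$$

Let $L(y,z)=\int_0^1y^\theta z^{1-\theta}d\theta$ be the logarithmic mean. It is concave, increasing and homogeneous of degree one. It satisfies $L(y,z)\le(y+z)/2$ and $y-z=L(y,z)\ln(y/z)$.

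Fix a direction $(u,v)$ for each edge $e=uv$. For $t>s$ and $0\le a\le s$ define
$$\lambda^a_t(e)=\ln\frac{\varphi^a_t(u)}{\varphi^a_t(v)},\qquad\gamma^a_t(e)=m^a_t(e)\,L\big(\varphi^a_t(u),\varphi^a_t(v)\big),\qquad I_a(t)=\mathbf E\sum_e\gamma^a_t(e)\,\lambda^a_t(e)^2 .$$
Since $m^0_t=w$, we have $I_0(t)=I(\varphi_t)$.

Without the cancellations of rounds $a+1,\dots,s$, step $t$ would lower $S_a$ by at least $(t-a)I_a(t)$. The next lemma bounds the effect of those cancellations.

**Lemma 2.6** *For $0\le a\le s<t$,*
$$S_a(t-1)-S_a(t)\ \ge\ \frac12\Big[(t-a)\,I_a(t)-\sum_{b=a+1}^sI_b(t)\Big].$$

**Proof:** We omit the index $t$ where possible. The flow $K^a=\mathbf E_a[WF^s]$ carries $p^a_{t-1}\varphi^a_{t-1}$ to $p^a_t\varphi^a_t$. By the update rule and (6), for $1\le b\le s$,
$$\mathbf E_{b-1}\big[F^b(u,v)\varphi^b(u)\big]=F^{b-1}(u,v)\varphi^{b-1}(u)-\mathbf E_{b-1}\big[m^b(uv)\varphi^b(u)\big].$$
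Apply $\mathbf E_a$ and sum over $b=a+1,\dots,s$. Since $\varphi^s\equiv W$, we obtain
$$F^a(u,v)\varphi^a(u)-K^a(u,v)=\sum_{b=a+1}^s\mathbf E_a\big[m^b(uv)\varphi^b(u)\big].$$

Now apply Lemma 2.2 to $F^a$ and $K^a$, combine the two directions of each edge, and take expectations. Using $F^a\ge(t-a)m^a$ and (4), we get
$$S_a(t-1)-S_a(t)\ge(t-a)I_a-\sum_{b=a+1}^s\mathbf E\sum_e\gamma^b(e)\,\lambda^b(e)\,\lambda^a(e). \tag{8}$$

Next we show that $\gamma^b(e)$ is a supermartingale in $b$. By the definition of $m^b$ and the homogeneity and monotonicity of $L$,
$$\gamma^b(e)\le m^{b-1}(e)\,L\big(h^b(u)\varphi^b(u),\,h^b(v)\varphi^b(v)\big).$$
Concavity of $L$ and (6) then give $\mathbf E_{b-1}\gamma^b(e)\le\gamma^{b-1}(e)$.

Since $\lambda^a$ is determined by $X_1,\dots,X_a$, it follows that for $b>a$,
$$\mathbf E\sum_e\gamma^b\lambda^b\lambda^a\le\tfrac12\,\mathbf E\sum_e\gamma^b(\lambda^b)^2+\tfrac12\,\mathbf E\sum_e\gamma^b(\lambda^a)^2\le\tfrac12(I_b+I_a).$$
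Substitute this in (8) and use $s-a\le t-a$. □

**Proof of Theorem 2.1(c):** We average Lemma 2.6 over $a$, with weights that make all terms except $I_0(t)$ cancel. For $t>s$, let $\omega_t$ be the probability distribution on $\{0,\dots,s\}$ with
$$\omega_t(0)+\dots+\omega_t(a)=\frac{t-s}{t-a}. \tag{9}$$
Then $t\,\omega_t(0)=t-s$, and for $b\ge1$,
$$(t-b)\,\omega_t(b)=\frac{t-s}{t-b+1}=\sum_{a<b}\omega_t(a).$$
So $I_b(t)$ has coefficient zero in the average for every $b\ge1$, and
$$\frac{t-s}{2}\,I(\varphi_t)\le\sum_a\omega_t(a)S_a(t-1)-\sum_a\omega_t(a)S_a(t). \tag{10}$$

The right side of (9) is nondecreasing in $t$, so $\omega_t$ shifts towards smaller $a$ as $t$ grows. By (7), $S_a(t)$ is nondecreasing in $a$. Therefore
$$\sum_a\omega_{t+1}(a)S_a(t)\le\sum_a\omega_t(a)S_a(t).$$
Summing (10) over $t$, and using (7) once more, gives
$$\sum_{t=s+1}^T\frac{t-s}{2}\,I(\varphi_t)\le\sum_a\omega_{s+1}(a)S_a(s)-\sum_a\omega_T(a)S_a(T)\le\operatorname{Ent}(W).\qquad\square$$

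### 2.4 The running time

WALK solves $O(T^2)$ linear systems of order $N$. It therefore uses $P=\mathrm{poly}(N,T)$ arithmetic operations. Polynomially many bits of precision suffice.

**Lemma 2.7** *For rational input and any integer $j\ge1$, the output of* WALK *can be sampled within total variation distance $2^{-j}$ in time polynomial in $j$, $T$ and the input length.*

**Proof:** The equations in (3) have the form
$$\Big(\alpha_v+\sum_{u\ne v}\beta_{uv}\Big)h(v)=\eta_v+\sum_{u\ne v}\beta_{uv}h(u),\qquad \alpha_v>0,\quad\beta_{uv},\eta_v\ge0.$$
To eliminate $h(v_0)$, put $\rho_v=\beta_{v_0v}/(\alpha_{v_0}+\sum_{u\neq v_0}\beta_{uv_0})$ for each remaining $v$. Add $\rho_v\alpha_{v_0}$ to $\alpha_v$, add $\rho_v\eta_{v_0}$ to $\eta_v$, and add $\rho_v\beta_{uv_0}$ to $\beta_{uv}$ for $u\ne v,v_0$. This preserves the form of the system and uses no subtraction, as in [11].

So every operation of WALK is a sum, product, quotient or minimum of nonnegative numbers, except in CANCEL. There, by Lemma 2.1, we compute $y-z$ with $y\ge2z$.

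Fix an outcome $X_1,\dots,X_T$ and compute in floating point. Zeros are represented exactly. Each operation multiplies the largest relative error by at most a constant and adds one rounding error. Mantissas of $O(P+j)$ bits therefore give every sampling probability with relative error at most $2^{-j}/(8NT)$. Each operation adds $O(1)$ bits to the length of an exponent, so exponents also have polynomial length. Sampling from these probabilities to the same additive accuracy proves the lemma. □

## 3 The group Steiner tree problem

Let $z=c\cdot x$. For the first statement of Theorem 1.3 put $q=n$, and call every $x$-connected set a *target*. For the second put $q=k\le n$, and call only the $k$ given sets targets. In both cases let $T=3q$.

### 3.1 Obtaining a network from the LP solution

Delete the edges with $x(e)=0$, contract the remaining edges of cost zero, and delete loops. The contractions can be undone at no cost. A target that now contains the root is always met, so we ignore it.

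Keep only the edges that lie on some path from $r$ of cost at most $2z$. For a target $g$, decompose a unit flow from $r$ to $g$ under capacities $x$ into paths. Their average cost is at most $z$, so at least half of the flow uses paths of cost at most $2z$. Rescaling this part gives a unit flow from $r$ to $g$ on the kept edges, under capacities $2x$. Let $\nu_g$ be the distribution of its endpoints in $g$.

If no edge is kept, there is no target left and we are done. Otherwise $z>0$, and we scale the costs so that $2z=q$.

Form $H$ by dividing each kept edge $e$ into $100n^4$ pieces. Each piece has length $\ell=c(e)/(100n^4)$ and capacity $y=2x(e)$. Then $H$ is simple and connected, and it has $N\le100n^6$ vertices. Each of them is within distance $q$ of $r$. Also $\sum_{e\in A}y(e)\ell(e)\le q$.

Next choose vertex weights $\mu$ of total $T$ such that, for all vertices $v$ and targets $g$,
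$$\mu(v)\ge\tfrac12\sum_{e\ni v}y(e)\ell(e),\qquad\mu(v)\ge\nu_g(v),\qquad\mu(r)\ge q. \tag{11}$$
The first requirement takes total weight at most $q$. So does the second: when the targets are given we add $\sum_g\nu_g$, and otherwise we add 1 at every vertex that is not a subdivision point. The remaining weight, which is at least $q$, goes to $r$.

Finally put
$$\pi=\mu/T,\qquad w(e)=\frac{y(e)}{T\,\ell(e)}.$$
Then $\sum_ew(e)\ell(e)^2\le q/T\le1$. Kept edges cost at most $q\le n$, so $\ell(e)\le1/(100n^3)$, while $T^2\sqrt{\ln N}\le27n^3$. Hence (1) holds.

### 3.2 Rounding the LP along the walk

Run WALK on $H$ and join $r,X_1,\dots,X_T$ in order by shortest paths. The edges of $G$ whose pieces are all used connect every visited vertex that is not a subdivision point. Output a spanning tree of these edges, with the contractions undone. By Theorem 2.1(b), its expected cost is at most
$$q+T\sqrt{6\ln N}=O(\sqrt{\log n})\,z. \tag{12}$$

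**Lemma 3.1** *Each target $g$ contains some $X_t$ with probability at least $1/(10+3\ln T)$.*

**Proof:** Let $\sigma=\nu_g/\mu$. By (11) it takes values in $[0,1]$, and it vanishes outside $g$. Let $Z=\sum_{t=1}^T\sigma(X_t)$. By Theorem 2.1(a), $\mathbf E\sigma(X_t)=1/T$, so $\mathbf EZ=1$.

Fix $s<T$, and define $\varphi_t$ as in Theorem 2.1(c) with $W=\sigma(X_s)$. Since $0\le W\le1$, we have $\operatorname{Ent}(W)\le(\ln T)/T$. For $t>s$,
$$\sum_v\mu(v)\varphi_t(v)=1,\qquad\mathbf E[\sigma(X_s)\sigma(X_t)]=\frac1T\sum_v\nu_g(v)\varphi_t(v). \tag{13}$$

There is a flow under capacities $y$ that carries the point mass at $r$ to $\nu_g$. So by (2),
$$\sum_v\nu_g(v)\varphi_t(v)\le\varphi_t(r)+\sum_{uv}y(uv)\,|\varphi_t(u)-\varphi_t(v)| .$$
By (11) and (13), $\varphi_t(r)\le1/q=3/T$. By Cauchy–Schwarz, the last sum is at most
$$\sqrt{T\,I(\varphi_t)}\;\Big(\sum_{uv}y(uv)\,\ell(uv)\,L(\varphi_t(u),\varphi_t(v))\Big)^{1/2}\le\sqrt{T\,I(\varphi_t)}.$$
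Here we bounded $L$ by the arithmetic mean and used (11) and (13) again.

By Cauchy–Schwarz and Theorem 2.1(c),
$$\sum_{t>s}\sqrt{T\,I(\varphi_t)}\le\Big(T\sum_{t>s}(t-s)I(\varphi_t)\Big)^{1/2}\Big(\sum_{t>s}\frac1{t-s}\Big)^{1/2}\le\sqrt2\,(1+\ln T).$$
Thus $\sum_{t>s}\mathbf E[\sigma(X_s)\sigma(X_t)]\le\big(3+\sqrt2(1+\ln T)\big)/T$. The diagonal terms of $\mathbf EZ^2$ sum to at most 1, so
$$\mathbf EZ^2\le1+2\big(3+\sqrt2(1+\ln T)\big)\le10+3\ln T.$$
The lemma follows from $\Pr[Z>0]\ge(\mathbf EZ)^2/\mathbf EZ^2$. □

**Proof of Theorem 1.3:** Combine (12), Lemma 3.1 and Lemma 2.7. Every possible output costs $O(n)\,z$, so an exponentially small sampling error affects only the constants. For the first statement, the construction of $H$, $w$ and $\pi$ does not refer to the targets. □

**Proof of Theorem 1.1:** Take $q=\min\{n,k\}$. The union of $O(\log q\log k)$ independent trees from Theorem 1.3 misses a given group with probability at most $1/k$. Join each missed group to $r$ by a shortest path. Such a path costs at most $z$, since $x$ supports a unit flow to the group. These paths add at most $z$ to the expected cost. A spanning tree of the union is feasible and has expected cost $O(\sqrt{\log n}\log q\log k)\,z$. □

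**Proof of Corollary 1:** Let $\alpha=O(\sqrt{\log n})$ be the cost factor in Theorem 1.3. Consider all distributions on rooted subtrees that meet each $x$-connected set with at least the probability given there. Their vectors of edge probabilities form a compact convex set $\mathcal P$.

Suppose no point of $\mathcal P$ is at most $\alpha x$ in every coordinate. Separating $\alpha x$ from $\mathcal P+\mathbb R^E_{\ge0}$ gives a rational $c\ge0$ with $c\cdot p>\alpha\,c\cdot x$ for all $p\in\mathcal P$. This contradicts Theorem 1.3, which proves (a).

For (b), use the same argument with Theorem 1.1, its factor $\alpha'$, and $x\equiv1/\lambda$. We obtain a distribution on group Steiner trees that uses each edge with probability at most $\alpha'/\lambda$. Scale it by $\lambda/\alpha'$. □

## 4 A lower bound

Zosin and Khuller [18] showed that the directed Steiner tree relaxation has a gap polynomial in the number of terminals. For undirected graphs we use a covering graph of a graph of high girth. The flow for each group moves steadily along one coordinate, while every single walk makes little progress in most coordinates.

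Let $R$ be a large integer. By Erdős and Sachs [8], there is a 100-regular graph $G_0$ of girth greater than $R$ with $n_0=2^{O(R)}$ vertices. Choose $R$ independent, uniformly random orientations of $G_0$. Put $\xi_i(u,v)=1$ if the $i$-th orientation directs $uv$ from $u$ to $v$, and $\xi_i(u,v)=-1$ otherwise. The *$i$-th range* of a walk is the largest minus the smallest partial sum of $\xi_i$ along it, including the empty sum.

**Lemma 4.1** *There is a constant $C$ such that both of the following hold with positive probability.*

1. *Each orientation has edge-disjoint directed cycles that cover at least a quarter of the edges.*
2. *The $R$ ranges of every $R$-step walk in $G_0$ sum to at most $CR^{3/2}$.*

**Proof:** Remove directed cycles from an orientation until none is left. If fewer than a quarter of the $50n_0$ edges are removed, the orientation agrees with some acyclic orientation of $G_0$ on three quarters of the edges. For a fixed acyclic orientation, this has probability at most $e^{-50n_0/8}$ by Hoeffding's inequality.

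An acyclic orientation is determined by its outdegrees, because two orientations with the same outdegrees differ on a union of directed cycles. So there are at most $101^{n_0}$ acyclic orientations. Hence item 1 fails with probability at most $R(101e^{-6.25})^{n_0}<1/2$.

Now fix an $R$-step walk. Its edges form a tree, by the girth assumption. So the sum of $\xi_i$ over any $2^j$ consecutive steps is a sum of at most $2^j$ independent signs. The largest absolute value of such a sum over the dyadic intervals of length $2^j$ therefore has mean $O\big(\sqrt{2^j\ln(2R/2^j)}\big)$. Every initial segment of the walk is a union of dyadic intervals of distinct lengths. Summing over $j$ shows that each range has mean $O(\sqrt R)$.

The sum of the ranges depends on at most $R^2$ signs, and each sign changes it by at most 2. By the bounded differences inequality, it exceeds its mean by $C'R^{3/2}$ with probability at most $e^{-C'^2R/2}$. There are $2^{O(R)}$ walks, so for a large constant $C$, item 2 fails with probability less than $1/2$. □

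**Proof of Theorem 1.2:** Fix orientations as in Lemma 4.1, and write $\xi=(\xi_1,\dots,\xi_R)$. Take the vertex set $V(G_0)\times\mathbb Z_R^R$, of size $n'=n_0R^R$. For each edge $uv$ of $G_0$ and each $y\in\mathbb Z_R^R$, join $(u,y)$ to $(v,y+\xi(u,v))$ by an edge of cost 1. This graph is 100-regular.

Add a root, joined to every vertex by an edge of cost $R$. The groups are
$$g_{i,a}=\{(v,y):y_i=a\},\qquad 1\le i\le R,\quad a\in\mathbb Z_R.$$
Thus $k=R^2$ and $\log n=\Theta(R\log R)$.

*The fractional solution.* Put $x=10/n'$ on the root edges and $x=R/n'$ on the others. Its cost is $60R$.

The directed cycles of the $i$-th orientation lift to edge-disjoint cycles with at least $12n'$ edges in total. Along them $y_i$ increases by 1 at each step. Cutting them at $g_{i,a}$ gives at least $12n'/R$ edge-disjoint $R$-step walks that start in $g_{i,a}$.

Let $S\supseteq g_{i,a}$ with $r\notin S$. If at least half of these walks leave $S$, then $x(\delta(S))\ge6$. Otherwise $S$ spans at least $6n'$ edges. Then $|S|\ge n'/10$, and the root edges give $x(\delta(S))\ge1$. So $x$ is feasible.

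*Integral solutions.* Take a feasible tree of cost $\Gamma$ and delete its root. A remaining component with $j$ edges accounts for cost $R+j$, and at most $1+2j/R$ walks of $R$ steps cover it. So at most $2\Gamma/R$ such walks together meet all $R^2$ groups.

Each of these walks projects to a walk in $G_0$, so by Lemma 4.1 it meets at most $CR^{3/2}+R$ groups. Hence $\Gamma=\Omega(R^{3/2})$, and the gap is $\Omega(\sqrt R)$. □

## 5 Conclusions

Up to factors of $\log k$ and $\log\log n$, passing from trees to general undirected graphs costs the group Steiner LP a factor of $\sqrt{\log n}$ in the worst case. Tree embeddings pay the square of this.

Our rounding is randomized, and it would be interesting to derandomize it in the spirit of [5]. We also do not know whether $\log\min\{n,k\}$ can be replaced by $\log g_{\max}$. When all groups are very small, the earlier bound $O(\log n\log g_{\max}\log k)$ remains better than ours. Finally, the lower bounds of [14] and Theorem 1.2 use different instances, and we have not shown that the product $\sqrt{\log n}\,\log^2k$ is attained.

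## References

[1] Y. Bartal. "Probabilistic approximation of metric spaces and its algorithmic applications", *Proceedings of the 37th IEEE Symposium on Foundations of Computer Science*, 184–193 (1996).

[2] A. Belgi and Z. Nutov. "Group Steiner tree and directed submodular orienteering", arXiv:2612.31745 (2026).

[3] I. Benjamini, R. Pemantle, and Y. Peres. "Unpredictable paths and percolation", *Annals of Probability*, 26, 1198–1211 (1998).

[4] T.K. Carne. "A transmutation formula for Markov chains", *Bulletin des Sciences Mathématiques*, 109, 399–405 (1985).

[5] M. Charikar, C. Chekuri, A. Goel, and S. Guha. "Rounding via trees: deterministic approximation algorithms for group Steiner trees and $k$-median", *Proceedings of the 30th ACM Symposium on Theory of Computing*, 114–123 (1998).

[6] C. Chekuri, G. Even, and G. Kortsarz. "A greedy approximation algorithm for the group Steiner problem", *Discrete Applied Mathematics*, 154, 15–34 (2006).

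[7] Q. Chen and W. Zhu. "Almost tight approximation algorithm for group Steiner tree", arXiv:2612.22755 (2026).

[8] P. Erdős and H. Sachs. "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl", *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 12, 251–257 (1963).

[9] J. Fakcharoenphol, S. Rao, and K. Talwar. "A tight bound on approximating arbitrary metrics by tree metrics", *Journal of Computer and System Sciences*, 69, 485–497 (2004).

[10] N. Garg, G. Konjevod, and R. Ravi. "A polylogarithmic approximation algorithm for the group Steiner tree problem", *Journal of Algorithms*, 37, 66–84 (2000).

[11] W.K. Grassmann, M.I. Taksar, and D.P. Heyman. "Regenerative analysis and steady state distributions for Markov chains", *Operations Research*, 33, 1107–1116 (1985).

[12] O. Häggström and E. Mossel. "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions", *Annals of Probability*, 26, 1212–1231 (1998).

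[13] M. Hajiaghayi and C. Yun. "Tight approximation bounds for group Steiner tree and directed Steiner tree", arXiv:2612.22610 (2026).

[14] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. "Integrality ratio for group Steiner trees and directed Steiner trees", *SIAM Journal on Computing*, 36, 1494–1511 (2007).

[15] R. Jordan, D. Kinderlehrer, and F. Otto. "The variational formulation of the Fokker–Planck equation", *SIAM Journal on Mathematical Analysis*, 29, 1–17 (1998).

[16] J. Maas. "Gradient flows of the entropy for finite Markov chains", *Journal of Functional Analysis*, 261, 2250–2292 (2011).

[17] N.Th. Varopoulos. "Long range estimates for Markov chains", *Bulletin des Sciences Mathématiques*, 109, 225–252 (1985).

[18] L. Zosin and S. Khuller. "On directed Steiner trees", *Proceedings of the 13th ACM-SIAM Symposium on Discrete Algorithms*, 59–63 (2002).
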